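# A short proof of the exact Maximum Entropy representation of positive Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cofré and Cessac showed that a stationary spike-train Markov chain with finite memory and strictly positive transition probabilities is the equilibrium state of exactly one canonical Maximum Entropy potential. This potential has the fewest possible monomials and can be computed exactly. We prove their theorem using inclusion–exclusion, elementary entropy inequalities, and the vanishing of a derivative at a maximum. The proof needs no transfer matrix, cohomology criterion or periodic orbit, and it gives every coefficient by one closed formula. We apply the formula to the finite-memory leaky Integrate-and-Fire model.

## I. INTRODUCTION

The statistics of a neural population can be specified in two ways. A Maximum Entropy (MaxEnt) model prescribes the averages of certain spike events and selects the most random process compatible with them [3, 4]. Its parameters are Lagrange multipliers. A neuro-mimetic model gives the probability of the next spiking pattern as a function of the past. Its parameters are synaptic weights and stimuli.

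Cofré and Cessac [1, 2] related these descriptions through three questions.

***Question 1:*** *How does one pass from transition probabilities to a MaxEnt potential with the same statistics and as few monomials as possible?*

***Question 2:*** *How do the multipliers depend on weights and stimuli?*

***Question 3:*** *Do the multipliers of a neuro-mimetic model typically vanish?*

Their main theorem answers Question 1 for finite memory and positive transition probabilities (their standing assumption $\mathcal H>-\infty$). Their proof uses the Perron–Frobenius theorem to attach a chain to a potential. It then quotes the theorem that potentials with the same equilibrium state differ by a coboundary and a constant [5]. Finally, it builds a periodic orbit for each monomial and solves for the coefficients by induction on the degree.

Two other known routes lead to such a representation. One combines the Hammersley–Clifford expansion [6], in Grimmett's inclusion–exclusion form [7], with the equivalence of equilibrium states and Gibbs measures [8]. The other is the theory of exponential families of Markov chains, developed by Nagaoka [9] and by Hayashi and Watanabe [10], which rests on Perron–Frobenius. All three routes obtain uniqueness by first describing the equilibrium state of an arbitrary potential.

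The proof below omits that step. We perturb the given chain so that the average of one canonical monomial changes while all the others stay fixed. In every potential that represents the chain, the corresponding multiplier must be minus the slope of the entropy along this perturbation. This gives uniqueness and minimality together.

The ingredients are known. Multipliers appear as derivatives of the entropy in [9], and Gori and Trombettoni [11] and Mastromatteo [12] use this relation to solve inverse problems for spin chains. These are the closest antecedents of the argument. The description of block laws by their correlations, and their extension to Markov chains, can be found in [13], which credits the extension to earlier work of Schlijper and Pivato. The contribution here is to reduce the whole theorem to one explicit perturbation, defined by the same linear functional that computes the coefficient.

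Section II sets up the notation and recalls the entropy inequalities. Section III proves the theorem and its converse. Sections IV and V apply it to Questions 2 and 3.

## II. SETTING

There are $N\ge1$ neurons, and $\omega_k(n)\in\{0,1\}$ records whether neuron $k$ fires at time $n\in\mathbb Z$. The pattern at time $n$ is $\omega(n)=(\omega_k(n))_{k=1}^N$. Fix a memory depth $D\ge0$ and put $R=D+1$.

A *block* $\omega_0^D=(\omega(0),\dots,\omega(D))$ is identified with its set of spikes, a subset of the window
$$\Lambda=\{1,\dots,N\}\times\{0,\dots,D\}.$$
Thus $\emptyset$ is the silent block. We also write a block as $xa$, with *history* $x=\omega_0^{D-1}$ and last pattern $a=\omega(D)$. When $D=0$ there is just one history.

A *potential* of range $R$ is a real-valued function $F$ on blocks. Let $\mathcal M$ be the set of stationary laws of spike trains. For $\nu\in\mathcal M$, let $\mathcal S[\nu]$ be its entropy per time step and $\nu[F]$ the average of $F$. The *free energy* is
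$$\mathcal P[F]=\sup_{\nu\in\mathcal M}\big(\mathcal S[\nu]+\nu[F]\big),$$
and a maximizer is an *equilibrium state* of $F$.

### Canonical potentials

Each *mask* $C\subseteq\Lambda$ defines a monomial $m_C=\prod_{(k,n)\in C}\omega_k(n)$. It equals $1$ on the blocks containing $C$ and $0$ on the others. By inclusion–exclusion, every potential has a unique expansion
$$F=\sum_{C\subseteq\Lambda}\widehat F(C)\,m_C,\qquad \widehat F(C)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}F(B).\tag{1}$$

A mask is *canonical* if it has a spike at time $D$. Let $\mathcal C$ be the set of these $2^{NR}-2^{ND}$ masks. As in [1], a *canonical potential* is a linear combination of the $m_A$ with $A\in\mathcal C$.

Write $n_A$ for the time of the earliest spike of $A$, and $A-s$ for $A$ moved $s$ steps into the past. Every nonempty mask equals $A-s$ for exactly one pair with $A\in\mathcal C$ and $0\le s\le n_A$. Collect the coefficients of all translates of $A$:
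$$c_A(F)=\sum_{s=0}^{n_A}\widehat F(A-s).\tag{2}$$
The functional $c_A$ is linear. It equals $1$ on the translates of $m_A$ and $0$ on all other monomials, including the constant one. Translates have the same average under a stationary law, so
$$\nu[F]=F(\emptyset)+\sum_{A\in\mathcal C}c_A(F)\,\nu[m_A]\qquad(\nu\in\mathcal M).\tag{3}$$

### Block laws and Markov chains

A probability $q$ on blocks is *consistent* if $\omega_0^{D-1}$ and $\omega_1^D$ have the same law under $q$. The block law of any $\nu\in\mathcal M$ is consistent. Put $\bar q(x)=\sum_a q(xa)$, and $q(a|x)=q(xa)/\bar q(x)$ when $\bar q(x)>0$. The conditional entropy of the last pattern given the history is
$$g(q)=\sum_x\Big[\bar q(x)\log\bar q(x)-\sum_a q(xa)\log q(xa)\Big],\tag{4}$$
with $0\log0=0$. We use three elementary facts.

**(E1)** For probability vectors $\alpha$ and $\beta$, one has $\sum_a\alpha_a\log(\alpha_a/\beta_a)\ge0$, with equality exactly when $\alpha=\beta$ [14, Ch. 2].

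**(E2)** If $\nu\in\mathcal M$ has block law $q$, then $\mathcal S[\nu]\le g(q)$, with equality exactly when $\nu$ is Markov with memory at most $D$.

Indeed, the entropy of a pattern given the $n$ preceding ones decreases to $\mathcal S[\nu]$ [14, Sec. 4.2], and it equals $g(q)$ at $n=D$. It is constant from there on exactly when the pattern is independent of the earlier past given the last $D$ patterns.

**(E3)** A strictly positive consistent $q$ is the block law of a stationary Markov chain with transition probabilities $q(a|x)$.

To see this, start the chain from $\bar q$. Consistency says precisely that $\bar q$ is invariant.

## III. METHOD

Let $P(a|x)>0$ be transition probabilities with memory $D$, and let $\mu$ be their unique stationary law. Its block law $p$ is strictly positive, because any block can follow any history. Put $\phi(xa)=\log P(a|x)$ and define
$$\mathcal H=\sum_{A\in\mathcal C}h_A\,m_A,\qquad h_A=c_A(\phi)=\sum_{s=0}^{n_A}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\phi(B-s).\tag{5}$$

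**Theorem (Cofré–Cessac, with coefficients in closed form).** *For such a chain, the following hold.*

*(a) Existence. The law $\mu$ is the unique equilibrium state of $\mathcal H$, and $\mathcal P[\mathcal H]=-\phi(\emptyset)$. It is also the unique stationary law of maximum entropy under the constraints $\nu[m_A]=\mu[m_A]$, imposed for those $A$ with $h_A\ne0$.*

*(b) Uniqueness. A potential $F$ of range $R$ has $\mu$ as an equilibrium state if and only if $c_A(F)=h_A$ for all $A\in\mathcal C$. It then has no other equilibrium state. In particular, $\mathcal H$ is the only canonical potential with equilibrium state $\mu$.*

*(c) Minimality. A potential of any finite range with equilibrium state $\mu$ contains a translate of every $m_A$ with $h_A\ne0$. So does every finite list of monomial constraints under which $\mu$ maximizes the entropy. Hence the number of monomials in (a) is minimal in both senses.*

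### Existence

Let $\nu\in\mathcal M$ have block law $q$. By (E2) and then (E1),
$$\mathcal S[\nu]+\nu[\phi]\ \le\ g(q)+q[\phi]\ =\ -\sum_{x:\,\bar q(x)>0}\bar q(x)\sum_a q(a|x)\log\frac{q(a|x)}{P(a|x)}\ \le\ 0.\tag{6}$$
Equality holds throughout exactly when $\nu$ is Markov with transition probabilities $P$, that is, when $\nu=\mu$.

Suppose that $c_A(F)=h_A$ for all $A$. By (3),
$$\nu[F]=\nu[\phi]+F(\emptyset)-\phi(\emptyset)\qquad(\nu\in\mathcal M).\tag{7}$$
So $\mu$ is the unique equilibrium state of $F$, and $\mathcal P[F]=F(\emptyset)-\phi(\emptyset)$. This proves the "if" part of (b).

Taking $F=\mathcal H$ gives the first assertion of (a). The second follows because the constraints fix the value of $\nu[\mathcal H]$.

### Changing one average at a time

Fix $A\in\mathcal C$. Let $\mathbf 1_B$ be the indicator of the single block $B$, and set
$$p_t(B)=p(B)+t\,c_A(\mathbf 1_B).$$
By linearity, for every potential $F$ of range $R$,
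$$\sum_B p_t(B)F(B)=\mu[F]+t\,c_A(F).\tag{8}$$

For small $|t|$, $p_t$ is a strictly positive consistent probability:

- It is positive because $p$ is.
- Its total mass is $1$ because $c_A(1)=0$.
- Consistency requires (8) to give the same value on $f(\omega_0^{D-1})$ and $f(\omega_1^D)$ for every $f$. It suffices to check this when $f$ is a monomial. The two functions are then translates, and neither $\mu$ nor $c_A$ distinguishes them.

Let $\mu_t$ be the stationary chain with block law $p_t$ given by (E3). Then $\mu_0=\mu$, and $\mu_t[F]$ is given by (8). By (E2), $\mathcal S[\mu_t]=g(p_t)$, which is differentiable in $t$ because $p_t>0$.

For example, take $N=D=1$ and let $A$ be a single spike. The perturbation adds $t(-2,1,1,0)$ to the probabilities of $00,01,10,11$. The firing rate changes by $t$, while the probability of two consecutive spikes stays fixed.

### Uniqueness and minimality

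Suppose that $\mu$ is an equilibrium state of $F$. Then
$$\mathcal S[\mu_t]+\mu_t[F]=\mathcal S[\mu_t]+\mu[F]+t\,c_A(F)$$
has an interior maximum at $t=0$. Therefore
$$c_A(F)=-\frac{d}{dt}\,\mathcal S[\mu_t]\,\Big|_{t=0}.\tag{9}$$
The right side does not depend on $F$. By (a) we may take $F=\mathcal H$, so it equals $h_A$. For a canonical $F$, the number $c_A(F)$ is simply the coefficient of $m_A$. This proves (b).

For (c), let $h_A\ne0$. If $\mu$ is an equilibrium state of $F$, then $c_A(F)\ne0$, so $F$ contains a translate of $m_A$. If a list of monomial constraints satisfied by $\mu$ contains no translate of $m_A$, then every $\mu_t$ satisfies it, by (8). The entropy of $\mu_t$ has slope $-h_A\neq0$ at $t=0$, so $\mu$ is not a maximizer.

Finally, if the competing potential or constraints have range greater than $R$, extend the window into the past and regard $\mu$ as a chain with that longer memory. The polynomial $\phi$ is unchanged, hence so is $\mathcal H$, and the same argument applies. ∎

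This completes the answer to Question 1.

### From potentials back to chains

The converse is classical, and the proof above does not use it. We include a direct proof because it extends the theorem to arbitrary starting potentials and shows that positivity is necessary.

**Proposition 1.** *Every real-valued potential $F$ of range $R$ has exactly one equilibrium state. It is a Markov chain with memory at most $D$ and strictly positive transition probabilities.*

*Proof.* Let $p$ maximize the continuous function $g(q)+q[F]$ over the compact convex set of consistent laws $q$.

Suppose that $p$ vanishes somewhere. Then some block $xa$ has $\bar p(x)>0$ and $p(xa)=0$. Otherwise, by consistency, every successor of a history of positive probability would have positive probability. This would make all histories, and then all blocks, positive.

Replace $p$ by $(1-t)p+tu$, where $u$ is the uniform law and $t>0$ is small. Each bracket in (4) is nonnegative, so those with $\bar p(x)=0$ cannot decrease. In the other brackets every term changes by $O(t)$, except that each term with $p(xa)=0$ gains $2^{-NR}\,t\log(1/t)+O(t)$. The average of $F$ changes by $O(t)$. The total therefore increases, a contradiction.

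Thus $p>0$. Let $\mu$ be its chain from (E3). For any $\nu\in\mathcal M$ with block law $q$, (E2) gives
$$\mathcal S[\nu]+\nu[F]\le g(q)+q[F]\le g(p)+p[F]=\mathcal S[\mu]+\mu[F].$$
So $\mu$ is an equilibrium state, and by part (b) it is the only one. ∎

Remarks:

- Equation (5) is a bijection between positive chains of memory at most $D$ and canonical potentials of range $R$. Two potentials have the same equilibrium state exactly when all their $c_A$ agree. The canonical form of any $F$ is $\sum_A c_A(F)\,m_A$.

- If all the $c_A$ agree, the two potentials differ by a constant and a linear combination of differences $m_C-m_{C-1}$. Such a combination has the form $f(\omega_1^D)-f(\omega_0^{D-1})$. The cohomology criterion quoted in [1] is thus a consequence of the proof. The periodic-orbit equations of [1] are (7) with $F=\mathcal H$ and $\nu$ carried by a periodic spike train.

- A chain that forbids some block is not the equilibrium state of any real-valued finite-range potential. If such a chain is irreducible on its support, part (a) still holds with a hard constraint. Assign $\phi$ arbitrary finite values on the forbidden blocks, and restrict $\mathcal M$ to laws that avoid them. Then (6) and (7) apply as before. Uniqueness of the coefficients is lost, since those values are arbitrary.

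## IV. APPLICATION TO THE LEAKY INTEGRATE-AND-FIRE MODEL

### The normalized potential

Let $D\ge1$. Suppose that, given the history $x$, the neurons fire independently with probabilities $\rho_k(x)\in(0,1)$, as in a discretized Generalized Linear Model with finite memory and constant stimulus. Then
$$\phi=v(x)+\sum_{k=1}^N\omega_k(D)\,\ell_k(x),\qquad v=\sum_{k=1}^N\log(1-\rho_k),\qquad \ell_k=\log\frac{\rho_k}{1-\rho_k}.\tag{10}$$

The finite-memory approximation of the leaky Integrate-and-Fire model [15] used in [1] has this form. There $\rho_k=\pi(X_k)$, where $\pi$ is the upper tail of the standard Gaussian law and
$$X_k(x)=\frac{\theta-\sum_{j=1}^N W_{kj}\sum_{n=\tau_k}^{D-1}\gamma^{D-1-n}\omega_j(n)-I_k\,\frac{1-\gamma^{D-\tau_k}}{1-\gamma}}{\sigma_B\sqrt{\frac{1-\gamma^{2(D-\tau_k)}}{1-\gamma^2}}}.\tag{11}$$
Here $W$ is the weight matrix, $I$ the constant stimulus, $\theta$ the threshold, $\gamma\in[0,1)$ the leak factor and $\sigma_B>0$ the noise amplitude. The time $\tau_k$ is that of the last spike of neuron $k$ in $x$, or $0$ if there is none.

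### The canonical coefficients

For $A\in\mathcal C$, let $A^-$ be its set of spikes before time $D$. Reading off the coefficients of (10) gives
$$h_A=\sum_{s=1}^{n_A}\widehat v(A-s)+\begin{cases}\widehat{\ell_k}(A^-)&\text{if $(k,D)$ is the only spike of $A$ at time $D$,}\\[2pt] 0&\text{if $A$ has two or more spikes at time $D$.}\end{cases}\tag{12}$$

Write $i_n$ for the spike $(i,n)$, and denote a history by the list of its spikes.

**Local fields.** The coefficient of $\omega_i(D)$ is
$$\mathtt h_i=\ell_i(\emptyset)+\sum_{n=0}^{D-1}\big[v(i_n)-v(\emptyset)\big].$$
This equals $\sum_{n=0}^D\phi(i_n)-R\,\phi(\emptyset)$, in agreement with Eq. (8) of [2]. Equations (16)–(18) of the arXiv version of [1] print the term $R\,\phi(\emptyset)$ with the opposite sign.

**Simultaneous pairs.** For $i\ne j$, the coefficient of $\omega_i(D)\omega_j(D)$ is
$$\mathtt J_{ij}=\sum_{n=0}^{D-1}\big[v(i_n,j_n)-v(i_n)-v(j_n)+v(\emptyset)\big].$$

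**Delayed pairs.** For $1\le r\le D$, the coefficient of $\omega_i(D)\omega_j(D-r)$ is
$$\mathtt J^{(r)}_{ij}=\ell_i(j_{D-r})-\ell_i(\emptyset)+\sum_{n=r}^{D-1}\big[v(i_n,j_{n-r})-v(i_n)-v(j_{n-r})+v(\emptyset)\big].$$

Each $X_k(x)$ is affine in $(W,I)$, and $\pi$ is real-analytic with values in $(0,1)$. Equations (10)–(12) therefore give every multiplier, of every degree, as an explicit real-analytic function of the weights and stimuli. This answers Question 2.

## V. QUESTION 3 AND CONCLUSION

The discussion in [1] states, without a proof, that for random weights almost surely no canonical coefficient vanishes. Formula (12) shows that this needs a correction, although exponentially many coefficients are indeed nonzero.

**Proposition 2.** *Consider the model (11) with $N\ge2$, $D\ge1$ and $0<\gamma<1$, and fix $I$, $\theta$ and $\sigma_B$. Let $A$ have at least two spikes at time $D$.*

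*(i) If $A$ has a spike at time $0$, then $h_A=0$ for every $W$.*

*(ii) Otherwise, $h_A\neq0$ for Lebesgue-almost every $W\in\mathbb R^{N\times N}$.*

*Proof.* In case (i), $n_A=0$, so the sum in (12) is empty.

In case (ii), set all weights equal to $-w$ and let $w\to+\infty$. If a history $x$ is not silent, its latest spike occurs no earlier than $\tau_k$, for every $k$. Hence $X_k(x)\to+\infty$ for all $k$, and $v(x)\to0$. The value $v(\emptyset)<0$ does not depend on $W$. By (1) and (12),
$$h_A\longrightarrow(-1)^{|A|}\,n_A\,v(\emptyset)\neq0.$$
So $h_A$ is a real-analytic function of $W$ that is not identically zero. Its zero set therefore has measure zero. ∎

Case (i) accounts for a fraction $1-(N+1)2^{-N}$ of all canonical masks, and it uses only conditional independence. Case (ii) accounts for $(2^N-N-1)\,2^{N(D-1)}$ masks. The proposition makes no claim about the remaining $N2^{ND}$ masks, which have a single spike at time $D$.

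Both possibilities considered in [1] therefore occur in this model. For large $N$, most multipliers vanish identically. Yet for almost every weight matrix, part (c) of the theorem shows that an exact MaxEnt description needs at least $(2^N-N-1)\,2^{N(D-1)}$ monomial constraints, even though their multipliers are all functions of only $N^2+N$ weights and stimuli.
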